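# One-time closure of the dynamics of the pure spherical p-spin model: an exact hierarchy on trees, and an obstruction to the generating function for p ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We close the equations of motion for the one-time observables of the pure spherical $p$-spin model, started from a random configuration, in the limit $N\to\infty$ at fixed time. We treat Langevin dynamics, and Metropolis dynamics with small global moves at positive temperature. The observables are indexed by trees, and their derivatives are obtained by adding or deleting one vertex. For $p=2$ this gives the differential equation for a generating function found by Bonilla, Padilla, Parisi and Ritort. For $p\ge3$ we prove that no equation of that kind exists. No smooth partial differential equation in finitely many variables, coupled to finitely many self-consistent averages, reproduces the energy under all protocols that switch between two given temperatures. Matching these energies to order $m$ in time with ordinary differential equations takes exponentially many variables in $m$. For Langevin dynamics and $p\geq 3$ the hierarchy is minimal: the response of the energy determines every tree observable, and these observables obey no polynomial relation.

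## I. Introduction

The relaxation of a mean-field glass is normally described by equations for the two-time correlation and response functions [2,3], now rigorously established [4,5]. In these equations the energy is an integral over the whole past. Much of the phenomenology of glasses has a different form, in which a few functions summarize the present state and evolve autonomously. Trap models [6], models with a spectrum of fictive temperatures [7] and dynamical replica theory [8] are examples.

Bonilla, Padilla, Parisi and Ritort [1] found that the second kind of description is exact for the spherical Sherrington–Kirkpatrick model. A generating function of one variable obeys a partial differential equation whose coefficients depend on its first moments. They left open whether this technique closes the one-time equations of the spherical $p$-spin model, or whether only two-time equations are available there.

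Franz, Marinari and Parisi [9] obtained the time series of the $p=3$ energy from the two-time equations. Ben Arous, Gheissari and Jagannath [10] derived equations for the energy and the squared gradient, and bounded the term that does not close. Particular closures based on equipartitioning were shown to be inexact in other models [11,12]. We know of no earlier exact one-time closure for $p\ge3$, nor of a result excluding a general class of closures with infinitely many degrees of freedom.

The purpose of this work is to answer the question of [1]. The one-time equations do close. There is an explicit observable $h_\tau$ for each tree $\tau$ with degrees at most $p$, and in the thermodynamic limit, from a random start,

$$\frac{dh_\tau}{dt}=a\sum_{v\in\tau}(p-\deg v)\big(h_{\tau+v}+h_{\tau-v}-\mu\,h_\tau\big),\qquad \mu=h_1+\theta. \tag{1}$$

Here $\tau+v$ is $\tau$ with a new vertex attached to $v$. The term $h_{\tau-v}$ is the product of $h$ over the components left by deleting $v$, an empty product being $1$. We write $h_k$ for the path with $k$ vertices, and the energy per spin is $E=-h_1/p$. For Langevin dynamics $a=1$ and $\theta$ is the temperature. For Monte Carlo dynamics at positive temperature, $a$ and $\theta$ are explicit functions of $h_1$, $h_2$ and the temperature.

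For $p=2$ all trees are paths, and (1) can be summed into the equation of [1]. Our main result, Theorem 3, is that for $p\ge3$ no such reduction is possible, whatever variables are chosen. It concerns smooth equations required to hold under all switchings between two temperatures. Some such requirement is necessary, since along a single quench time itself is a closed variable. The proof uses a rank that can be computed from the energy alone. This rank grows subexponentially for every self-consistent differential equation, and exponentially for the glass.

Several tools come from elsewhere. The rank is a filtered version of the Lie rank of Fliess [13]. The subtractions that define $h_\tau$ are of Onsager type, and related tree bases appear in [14,15]. Our limit of the coupling tensor adapts tridiagonalization [16] and Gaussian conditioning [17]. Operators that grow, prune and replace subtrees were studied in [18,19]. Transient limits of the Metropolis algorithm for other targets were proved in [20,21].

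Section II derives (1) for Langevin dynamics and Section III for Monte Carlo dynamics. Section IV proves the obstruction and the minimality of the hierarchy. Section V concludes, and two appendices contain the technical estimates.

## II. The Langevin approach

### A. The model and the tree moments

Let $p\ge2$ and $d=p-1$. We divide the spins by $\sqrt N$, so that $\sigma$ is a unit vector of $\mathbb R^N$. Write $u_1\odot\dots\odot u_k$ for the tensor product averaged over all orderings, and $\sigma^k$ for the $k$-fold product of $\sigma$. With $G$ a standard Gaussian vector in $\mathrm{Sym}^p\mathbb R^N$, set

$$J(u_1,\dots,u_p)=\sqrt{p/N}\,\langle G,u_1\odot\dots\odot u_p\rangle,\qquad H(\sigma)=-\frac Np J(\sigma^p). \tag{2}$$

The covariance of $H$ is $N\langle\sigma,\sigma'\rangle^p/p$. When $J$ has only $d$ arguments, it denotes the vector obtained by leaving the last one free. A union bound over a net shows that, with probability tending to one, for all unit vectors,

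$$|J(u_1,\dots,u_p)|\le K_0,\qquad |\mathrm{Tr}\,J(u_1,\dots,u_{p-2},\cdot,\cdot)|\le K_0\sqrt N, \tag{3}$$

where $K_0$ depends only on $p$. We work on this event.

The initial configuration is always uniform and independent of $J$. With $\mathsf B$ a standard Brownian motion, the Langevin equation at temperature $T(t)$ is

$$d\sigma=\big[J(\sigma^d)-J(\sigma^p)\sigma-T(1-\tfrac1N)\sigma\big]dt+\sqrt{2T/N}\,(1-\sigma\sigma^{\top})\,d\mathsf B. \tag{4}$$

A *tree* is finite, nonempty and unlabelled, with degrees at most $p$. Its size $|\tau|$ is its number of vertices, and $\bullet$ is the tree of size one. Each vertex has $p$ slots, of which $p-\deg v$ are *free*. The total number of free slots is $\lambda(\tau)=(p-2)|\tau|+2$. A *rooted tree* is either $\emptyset$ or a vertex carrying an unordered list $[\eta_1,\dots,\eta_d]$ of rooted trees.

For $\Psi\in\mathrm{Sym}^d$ and $\Psi'\in\mathrm{Sym}^{d-1}$, define the vector $\Psi\cdot\Psi'$ by $\langle\Psi\cdot\Psi',u\rangle=\langle\Psi,\Psi'\odot u\rangle$. Put $\psi_\emptyset=\sigma$ and $\Psi_\emptyset=0$. For $\eta=[\eta_1,\dots,\eta_d]$ put

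$$\Psi_\eta=\bigodot_j\psi_{\eta_j},\qquad \psi_\eta=J(\psi_{\eta_1},\dots,\psi_{\eta_d})-\sum_{i=1}^d\Psi_{\eta_i}\cdot\bigodot_{j\ne i}\psi_{\eta_j}. \tag{5}$$

Root each tree $\tau$ at one of its free slots and define the *tree moment* $h^N_\tau=\langle\sigma,\psi_\tau\rangle$. It depends only on $J$ and the present configuration. The choice of slot will not matter in the limit. We have $h_1^N=J(\sigma^p)$, and the squared tangential force is

$$B^N=|J(\sigma^d)-h_1^N\sigma|^2=1+h_2^N-(h_1^N)^2. \tag{6}$$

We write $B=1+h_2-h_1^2$ for its limit.

**Theorem 1.** *Let $p\ge2$, and let $T(t)\ge0$ be bounded and measurable. Under (4), each $h^N_\tau$ converges in probability, uniformly on bounded time intervals, to a deterministic $h_\tau$. The limit solves (1) with $a=1$, $\theta=T$ and $h(0)=0$. It is the only such solution satisfying a bound $|h_\tau|\le K^{|\tau|}$. The truncation to trees of size at most $n$, defined in Appendix B, gives the energy with error at most $C\exp(-ne^{-Ct})$, where $C$ depends on $p$ and $\sup T$.*

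For $p=3$, with $h_\star$ denoting the star with four vertices, the hierarchy begins

$$\dot h_1=3(h_2+1-\mu h_1),\qquad \dot h_2=4(h_3+h_1-\mu h_2),$$
$$\dot h_3=4h_4+h_\star+4h_2+h_1^2-5\mu h_3 .$$

For $p=2$, (5) is the Chebyshev recursion. Then (1) says that the limit $g(x,t)$ of $\langle\sigma,e^{xJ}\sigma\rangle$ obeys $\partial_tg=2a(\partial_xg-\mu g+\theta g_{\rm sc})$, where $g_{\rm sc}$ is the moment generating function of the semicircle law. This is the equation of [1].

### B. The infinite system

We first describe a deterministic limit of the couplings. Let $\mathcal K=\mathbb Re_0\oplus L^2(\mathbb R_+)$, with orthonormal basis $(e_i)_{i\ge0}$. Take the smallest set of labels that contains the integers $i\ge0$ and every multiset of $d$ labels. Let $\mathcal H\supset\mathcal K$ have an orthonormal basis indexed by these labels. Sending the normalized tensor $e_{b_1}\odot\dots\odot e_{b_d}$ to $e_{\{b_1,\dots,b_d\}}$ defines an isometry $S$ from $\mathrm{Sym}^d\mathcal H$ onto $\mathcal K^\perp$.

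Set $J_\infty(u_1,\dots,u_p)=\sum_i\langle u_i,S\bigodot_{j\ne i}u_j\rangle$. With one argument left free,

$$J_\infty(u_1,\dots,u_d)=S\bigodot_ju_j+\sum_i(S^*u_i)\cdot\bigodot_{j\ne i}u_j. \tag{7}$$

Tree moments in $\mathcal H$ are defined by (5). The norm of $J_\infty$ is at most $p$, so induction gives $|\psi_\eta|\le(p+1)^{|\eta|}$ when $|\sigma|=1$.

The noise is represented by the curve $W(u)=1_{[0,u]}\in\mathcal K$. With $\gamma(t)=2\int_0^tT$, consider

$$\sigma_t=e_0+\int_0^t\big(J_\infty(\sigma_s^d)-\mu_s\sigma_s\big)ds+W(\gamma(t)),\qquad \mu=J_\infty(\sigma^p)+T. \tag{8}$$

The drift is polynomial, so there is a unique local solution. Let $C(t,s)=\langle\sigma_t,\sigma_s\rangle$. Define $R(t,s)=0$ for $t<s$, $R(s,s)=1$, and for $t>s$

$$\partial_tR(t,s)=-\mu_tR(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\qquad \Sigma=d\,R\,C^{d-1}. \tag{9}$$

This function exists for as long as $\sigma$ does. Indeed, after the factor $\exp(-\int_s^t\mu)$ is removed, the iteration of (9) is dominated by $\sum_n(4M)^n(t-s)^{2n}/(2n)!$, where $M=d\sup|C|^{d-1}$.

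**Lemma 1.** *The solution of (8) is global, $|\sigma_t|=1$, and*

$$S^*\sigma_t=\int_0^tR(t,s)\sigma_s^d\,ds,\qquad \langle\sigma_t,W(\gamma(s))\rangle=\int_0^s2T(u)R(t,u)\,du. \tag{10}$$

*Moreover $h_1(t)>0$ for $t>0$. If $T>0$ almost everywhere, then $B(t)>0$.*

*Proof.* Let $z(t)$ be the difference of the two sides of the first identity. By (7)–(9),

$$\dot z=-\mu z+d\,S^*(z\cdot\sigma^{d-1})+\int_0^t\Sigma(t,s)z(s)\,ds,\qquad z(0)=0.$$

Hence $z=0$, and

$$J_\infty(\sigma_t^d)=S\sigma_t^d+\int_0^t\Sigma(t,u)\sigma_u\,du. \tag{11}$$

Therefore $y(t)=\langle\sigma_t,W(\gamma(s))\rangle$ solves $\dot y=-\mu y+\int_0^t\Sigma y+2T1_{t<s}$. By (9), $R$ is the Green function of this equation, which gives the second identity.

In particular, $\sigma_s$ is orthogonal to all later increments of the noise. Expanding $|\sigma_{t+\delta}|^2$, the noise therefore contributes $\gamma(t+\delta)-\gamma(t)+O(\delta^{3/2})$. Thus $\frac d{dt}|\sigma|^2=2\mu(1-|\sigma|^2)$, so $|\sigma|=1$ and the solution is global.

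The same orthogonality gives, for $t>s$,

$$\partial_tC(t,s)=-\mu_tC(t,s)+\int_0^sR(s,u)C(t,u)^d\,du+\int_0^t\Sigma(t,u)C(u,s)\,du. \tag{12}$$

Equations (9) and (12) are those of [2,3]. As long as $C>0$ they give $R>0$ and $C(t,s)\ge\exp(-\int_s^t\mu)$, so $C$ never vanishes. Hence $h_1(t)=p\int_0^tR(t,s)C(t,s)^d\,ds>0$.

Finally, $B(0)=1$. If $B(t)=0$ for some $t>0$, then (11) equals $h_1\sigma_t$. Pair both sides with $W(\gamma(s))$, differentiate in $s$, and divide by $2T(s)$. This gives $\int_s^t\Sigma(t,u)R(u,s)\,du=h_1R(t,s)$ for almost every $s<t$. Letting $s\to t$ yields $h_1=0$, a contradiction. ∎

The next statement connects (8) with both finite systems. Fix $t_0$ and $L$. Let $\mathcal C$ be the compact set of *clocks*: pairs $(\alpha,\gamma)$ of nondecreasing $L$-Lipschitz functions on $[0,t_0]$ that vanish at $0$ and satisfy $d\gamma\le L\,d\alpha$. Write $\gamma=\Gamma\circ\alpha$. Let $h[\alpha,\gamma](t)$ be the moments of (8) at temperature $\Gamma'/2$, evaluated at time $\alpha(t)$.

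**Proposition 1.** *Each $h_\tau[\alpha,\gamma]$ depends continuously on the clocks, in the uniform norm. Let $W_N$ be a Brownian motion in $\mathbb R^N$ with variance $1/N$ per coordinate and unit time, independent of $J$ and $\sigma(0)$. Suppose that a process on the unit sphere satisfies*

$$\sigma(t)=\sigma(0)+\int_0^t\big[J(\sigma^d)-J(\sigma^p)\sigma\big]d\alpha_N-\frac12\int_0^t\sigma\,d\gamma_N+W_N(\gamma_N(t))+o(1) \tag{13}$$

*uniformly on $[0,t_0]$ in probability, with arbitrary random clocks in $\mathcal C$. Then $h^N_\tau-h_\tau[\alpha_N,\gamma_N]\to0$ uniformly in probability.*

The proof is in Appendix A. Equation (4) has the form (13) with $\alpha_N(t)=t$, because the radial part of the noise has mean square $O(1/N)$.

### C. The equation for the one-time quantities

*Proof of Theorem 1.* By Proposition 1 and Appendix B, it remains to show that the moments of (8) satisfy (1).

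Fix $t$, evaluate (5) at $\sigma_t$, and put $C_\eta(s)=\langle\sigma_s,\psi_\eta\rangle$. We claim that there are measures $r_\eta$ on $[0,t]$ such that

$$\psi_\eta=S\Psi_\eta+\int\sigma_s\,r_\eta(ds).$$

For $\eta=\emptyset$ take $r_\emptyset=\delta_t$. If the claim holds for $\eta$, put $R_\eta(s)=\int R(u,s)\,r_\eta(du)$. Then (10) gives $S^*\psi_\eta=\Psi_\eta+\int R_\eta(s)\sigma_s^d\,ds$.

Insert this expression, for the subtrees of $\eta=[\eta_1,\dots,\eta_d]$, into (7). The terms containing $\Psi_{\eta_i}$ cancel the subtraction in (5). The claim follows for $\eta$, with density $r_\eta=\sum_iR_{\eta_i}\prod_{j\ne i}C_{\eta_j}$. Consequently

$$C_\eta(s)=\int_0^t\Big[R(s,u)\prod_jC_{\eta_j}(u)+C(s,u)r_\eta(u)\Big]du,\qquad R_\eta(s)=\int_0^tR(u,s)r_\eta(u)\,du, \tag{14}$$

starting from $C_\emptyset(s)=C(t,s)$ and $R_\emptyset(s)=R(t,s)$.

Iterating (14) gives the following rules for $h_\tau=C_\tau(t)$.

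1. Each vertex carries a time, integrated over $[0,t]$, and marks one of its $p$ slots. All markings are summed.
2. An edge between times $s$ and $u$ contributes $C(s,u)$ if it is unmarked, $R(u,s)$ if it is marked only at $s$, and $0$ if it is marked at both ends.
3. A free slot at time $s$ contributes $R(t,s)$ if it is marked, and $C(t,s)$ otherwise.

These rules do not involve the root, so $h_\tau$ depends only on the unrooted tree.

The kernels are Lipschitz in $t\geq s$, so we may differentiate for almost every $t$. There are two contributions.

First, $t$ appears in each free slot. By (9), (12) and (14),

$$\partial_tC(t,s)=C_\bullet(s)-\mu C(t,s),\qquad \partial_tR(t,s)=R_\bullet(s)-\mu R(t,s). \tag{15}$$

Each free slot at $v$ therefore contributes $h_{\tau+v}-\mu h_\tau$.

Second, $t$ is the upper limit of the integral at each vertex. Put $v$ at time $t$. Since $R(u,t)=0$ for $u<t$, its mark must lie on a free slot, which leaves $p-\deg v$ choices. Its free slots all contribute $1$, and its edges become free slots of its neighbours. The integral factorizes and equals $(p-\deg v)h_{\tau-v}$.

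The sum of the two contributions is (1). ∎

## III. The Monte Carlo approach

Let $\xi$ be a standard Gaussian vector and $\rho>0$ a fixed step size. The move

$$\sigma'=\frac{\sigma+\rho\xi/N}{|\sigma+\rho\xi/N|}$$

is accepted with probability $w(H(\sigma')-H(\sigma))$, where $w(x)=\min(1,e^{-x/T})$. One unit of time consists of $N$ proposals. For $p=2$ this is the algorithm simulated in [1].

For $B>0$, let $\Delta=\frac12\rho^2h_1+\rho\sqrt B\,\zeta$ with $\zeta$ standard normal, and define

$$A=\mathbb E\,w(\Delta),\qquad a=\frac{\rho^2}{T}\,\mathbb E\big[e^{-\Delta/T};\Delta>0\big],\qquad \theta=\frac{\rho^2A}{2a}. \tag{16}$$

These functions are positive and analytic in $(h_1,h_2)$ on $\{B>0\}$, and $\theta\ge T/2$. The quantity $A$ is the acceptance rate.

**Theorem 2.** *Let $p\ge2$, and let $T(t)$ be piecewise continuous with values in a compact subset of $(0,\infty)$. Under the Monte Carlo dynamics, each $h^N_\tau$ converges in probability, uniformly on bounded time intervals. The limit is the unique solution of (1) and (16) with $h(0)=0$, $B>0$ and a bound $|h_\tau|\le K^{|\tau|}$.*

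We prove this in two steps.

### A. The elementary move

We suppress the superscript $N$. Write the tangential force as $\sqrt B\,e$, with $e$ a unit tangent vector, and put $\zeta=-\langle\xi,e\rangle$. Taylor expansion gives

$$H(\sigma')-H(\sigma)=\Delta+O(N^{-1/2}),$$
$$\sigma'-\sigma=\frac\rho N\xi-\frac\rho N\langle\sigma,\xi\rangle\sigma-\frac{\rho^2}{2N}\sigma+O(N^{-3/2}).$$

The errors are in conditional $L^2$, uniformly in $\sigma$. Here we used (3), by which $J(\sigma^{p-2},\xi,\xi)$ has mean and standard deviation $O(\sqrt N)$.

Let $I$ be the acceptance indicator. Let $\tilde I$ be the indicator obtained from the same uniform variable, with threshold $w(\Delta)$. They differ with probability $O(N^{-1/2})$. By Cauchy–Schwarz, $(I-\tilde I)(\sigma'-\sigma)$ has conditional second moment $o(1/N)$. Testing against unit vectors shows that its conditional mean has norm $o(1/N)$. By Doob's inequality, replacing $I$ by $\tilde I$ changes the sums of $O(N)$ increments by $o(1)$.

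Take an independent standard normal $\zeta'$ and write $\xi=\xi'-(\zeta-\zeta')e$. Then $\xi'$ is a standard Gaussian vector, independent of $J$, of the past and of $\tilde I$. The vectors $\xi'$ at the steps with $\tilde I=1$ therefore form an i.i.d. sequence independent of $J$ and $\sigma(0)$. The sum of the first $k$ vectors $\rho\xi'/N$ can be realized as $W_N(\rho^2k/N)$.

The other terms of the increment have size $O(1/N)$, so they may be replaced by their conditional means. Gaussian integration by parts gives

$$-\rho\,\mathbb E[w(\Delta)\zeta]\,e=a\sqrt B\,e.$$

The term containing $\langle\sigma,\xi\rangle$ has mean zero, and the last term has mean $-\rho^2A\sigma/(2N)$. The number of steps with $\tilde I=1$, divided by $N$, is $\int A\,dt+o(1)$. Since $W_N$ is equicontinuous in probability (Appendix A), we obtain (13) with

$$\alpha_N=\int a\,dt,\qquad \gamma_N=\int\rho^2A\,dt, \tag{17}$$

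where $a$ and $A$ are evaluated at $h^N$.

### B. Identification of the limit

Fix $t_0$ and let $T_0=\inf T$. For moments in $\mathcal H$ with $h_1\ge0$ and $B>0$, the event $0<\zeta<1$ gives a uniform lower bound on $a$. For such moments, $\theta$ lies in a fixed interval $[T_0/2,\theta_1]$. By Lemma 1 and compactness of the clocks, $B\ge B_0>0$ for every solution of (8) with temperatures in this interval and duration at most $\rho^2t_0/T_0$.

Freeze the chain and the clocks when $B^N$ first falls below $B_0/2$. Until then $a$ and $A$ are Lipschitz in $h^N$ and bounded above and below, so the clocks lie in a fixed set $\mathcal C$. Take any subsequential limit in law. By Proposition 1, the limiting moments are those of a time-changed solution of (8), and in particular $h_1\ge0$. By (17), its rate is $a$ and its temperature is $\theta$ up to the freezing time.

It follows that $B\ge B_0$ in the limit, so the probability of freezing tends to zero. By Section II C the limit solves (1). Uniqueness (Appendix B) completes the proof of Theorem 2. ∎

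## IV. Analysis of the closed equations

### A. Self-consistent differential equations

Fix two temperatures $T_1\ne T_2$, nonnegative for Langevin dynamics and positive for Monte Carlo dynamics. Keep the sample at $T_1$ for a waiting time $t_w\ge0$. Then apply a *protocol*, that is, a finite sequence of temperatures $T_{i_1},\dots,T_{i_k}$ with durations $t_1,\dots,t_k$.

A *self-consistent equation* is a model which, at temperature $T_i$, has the form

$$\partial_tg(x,t)=F_i\big(x,jg(x,t),y(t)\big),\qquad y_l(t)=\int\Phi_l\big(x,jg(x,t)\big)\,\nu_l(dx),\qquad E=\mathcal E(y). \tag{18}$$

Here $x$, $g$ and $y$ have finitely many components, and $jg$ lists $g$ and its $x$-derivatives up to a fixed order. The functions $F_i,\Phi_l,\mathcal E$ are smooth and the $\nu_l$ are fixed measures. The initial condition is arbitrary and may depend on $t_w$.

We make three regularity assumptions:

- The solution depends only on the past of the protocol.
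- All its $x$-derivatives are continuous in $(x,t)$.
- The averages, and those generated from them by differentiation, can be differentiated under the integral sign. This is automatic for finite measures of compact support.

The equation of [1] has this form, with $\nu_l=\delta_0$. So does every finite system of smooth ordinary differential equations. Subject to the regularity assumptions, so do the master equation of the trap model, models with a continuum of fictive temperatures, and Fokker–Planck equations with finitely many order parameters. Equations with general integral kernels, such as (9) and (12), lie outside the class.

**Theorem 3.** *Let $p\ge3$, and consider the limiting energy of either dynamics.*

*(a) For any $t_w\ge0$, no self-consistent equation reproduces the energy for all protocols.*

*(b) Let $t_w=0$ and $m\ge1$. Suppose that a smooth system of $q$ ordinary differential equations reproduces the energy up to $O((t_1+\dots+t_k)^{m+1})$, for every sequence of the two temperatures. Then $q\ge ce^{cm}$, where $c>0$ depends only on $p$. A truncation of (1) achieves this accuracy with $q\le4^m$.*

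Thus the pure spherical model admits a closure of the form (18) if and only if $p=2$.

### B. An invariant of the energy

Consider any countable system $\dot z=Y_i(z)$, $i=1,2$. Assume that the energy and each component of $Y_i$ are smooth functions of finitely many variables, and regard the $Y_i$ as derivations. For a word $\omega=i_1\dots i_k$, put $Y_\omega=Y_{i_1}\cdots Y_{i_k}$. Taking right derivatives of the final energy, starting with the last duration, gives

$$\partial_{t_1}\cdots\partial_{t_k}E\,\big|_{t_1=\dots=t_k=0}=(Y_\omega E)(z_0), \tag{19}$$

where $z_0$ is the state at the start of the protocol.

Let $r(m)$ be the rank of the matrix $(Z\,Y_\omega E)(z_0)$. Its rows are indexed by the iterated commutators $Z$ of $Y_1,Y_2$ of length at most $m$, and its columns by the words with $|\omega|\le m$. We use two properties.

- By (19), $r(m)$ is determined by the derivatives of the energy of order at most $2m$. It does not depend on the variables used to describe the system.
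- Each $Z$ is a derivation. By the chain rule, $r(m)$ is at most the number of variables that occur in the functions $Y_\omega E$ with $|\omega|\le m$.

**Lemma 2.** *A self-consistent equation gives a system of this kind, with $r(m)\le e^{o(m)}$.*

*Proof.* Let $\Theta$ be a component of $F_1$, $F_2$ or $\Phi$. A *symbol* is a function

$$\partial_x^{\,\beta}\big[(\partial^{\kappa}\Theta)(x,jg(x),y)\big],$$

where $\partial^\kappa$ acts on the arguments $jg$ and $y$, and $\partial_x^\beta$ is a total derivative. Give it weight $1+|\beta|+|\kappa|$, and let weights add under products. As variables take the integrals $\int M\,d\nu_l$, where $M$ is a product of symbols. They include the $y_l$.

Time derivatives commute with $\partial_x$. By the chain and Leibniz rules, the time derivative of a symbol of weight $n$ is a sum of two kinds of terms. The first are products of two symbols, of total weight at most $n+C$. The second are symbols of weight $n+1$ multiplied by some $\dot y_l$, which is itself a sum of variables of weight at most $C$.

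Hence the derivative of a variable of weight $n$ is a polynomial in variables of weight at most $n+C$. For $|\omega|\le m$, the function $Y_\omega E$ involves only weights up to $Cm+1$.

The number $s_k$ of symbols of weight $k$ grows polynomially in $k$. For each $0<u<1$, the number of products of weight at most $n$ is bounded by

$$u^{-n}\prod_{k\ge1}(1-u^k)^{-s_k},$$

and the infinite product converges. Since $u$ can be arbitrarily close to $1$, this number is $e^{o(n)}$. ∎

### C. Growing and pruning trees

Let $\mathcal T_n$ be the vector space spanned by the trees of size $n$. Define

$$U\tau=\sum_v(p-\deg v)\,(\tau+v),\qquad D\tau=\sum_{\deg v=1}(\tau-v).$$

A *branch* of $\tau$ is a component left by removing one edge, rooted at its endpoint of that edge. Two branches whose sizes add up to at most $|\tau|$ are nested or disjoint.

For nonempty rooted trees $\eta,\eta'$, let $P(\eta\to\eta')\tau$ be the sum, over the branches isomorphic to $\eta$, of the tree obtained by replacing that branch with $\eta'$. The diagonal operator $N_\eta=P(\eta\to\eta)$ counts these branches.

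Below, a polynomial in $U,D$ is noncommutative, and all its monomials change the size by the same amount.

**Lemma 3.** *Let $k\geq1$ and $n\ge2k$. Each of the following operators agrees with a polynomial in $U,D$. The coefficients may depend on $n$, but the degree is bounded in terms of $k$ and $p$ alone.*

*(i) $N_\eta$ on $\mathcal T_n$, for $|\eta|\le k$.*

*(ii) $P(\eta\to\eta')$ on $\mathcal T_n$ and $P(\eta'\to\eta)$ on $\mathcal T_{n+1}$, where $|\eta|=k$ and $\eta'$ is obtained by giving one vertex of $\eta$ a new child.*

*Proof.* In $DU-UD$, the terms that add and remove different vertices cancel. What remains is $DU-UD=\lambda-N_\bullet$ on $\mathcal T_n$ for $n\ge2$. Since $\lambda$ is constant on $\mathcal T_n$, this proves (i) for $k=1$.

*Statement (i) implies (ii).* Let $b(\tau)$ be the multiset of those branches that are maximal among branches of size at most $k$, regarded as an integer vector. These branches are disjoint. The counts $N_\eta$ with $|\eta|\le k$ are related to $b$ by a triangular matrix with unit diagonal. So the coordinates of $b$ are polynomials in $U,D$ of bounded degree, on $\mathcal T_n$ and on $\mathcal T_{n+1}$.

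Attaching a vertex at $v$ changes $b$ in one of three ways.

1. If $v$ lies in no branch of size at most $k$, a copy of $\bullet$ is added.
2. If $v$ lies in a maximal branch of size less than $k$, that branch is replaced by a larger one.
3. If $v$ lies in a branch $\eta$ of size $k$, which becomes $\eta'$, then $\eta$ is replaced by the subtrees carried by the root of $\eta'$.

In the first two cases the change is nonzero and has no negative coordinate of size $k$. In the third case, a nonzero change has negative part $\eta$, and its positive part determines $\eta'$.

The change vanishes only if $\eta'$ is isomorphic to $\eta$ with a new root placed above it. This forces both to be paths. Otherwise, adding a root would increase the depth of the first vertex with at least two children, which adding a child cannot do.

Thus the change of $b$ identifies the pair $(\eta,\eta')$. The part of $U$ with this change is a positive multiple of $P(\eta\to\eta')$. The part of $D$ with the opposite change is a positive multiple of $P(\eta'\to\eta)$.

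Taking the commutator with a coordinate of $b$ multiplies each part by the corresponding coordinate of its change. The number of possible changes is bounded in terms of $k$ and $p$. Lagrange interpolation in these commutators therefore isolates each part with bounded degree.

*Statements (i) and (ii) imply (i) for $k+1$.* Let $|\eta'|=k+1$, and obtain $\eta$ by removing a childless vertex. For $n\ge2k+2$, on $\mathcal T_n$,

$$P(\eta'\to\eta)P(\eta\to\eta')-P(\eta\to\eta')P(\eta'\to\eta)=N_\eta-N_{\eta'}.$$

Indeed, in each product the second replacement either undoes the first or acts on a disjoint branch, and the disjoint terms cancel. ∎

**Corollary 1.** *The projection $\Pi_\tau$ of $\mathcal T_n$ onto any one tree $\tau$ agrees with a polynomial in $U,D$. Moreover $\Pi_\tau U^{n-1}\bullet$ is a positive multiple of $\tau$, and $D^{n-1}\tau$ is a positive multiple of $\bullet$.*

*Proof.* The case $n=1$ is trivial. Otherwise take $k=\lfloor n/2\rfloor$. Then $b(\tau)$ consists either of two halves of $\tau$ joined by an edge, or of all the branches hanging from its centroid vertex. Their total size, $n$ or $n-1$, distinguishes the two cases. So $b$ determines $\tau$, and $\Pi_\tau$ is a polynomial in its coordinates. The last two claims hold because every tree can be grown one vertex at a time. ∎

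### D. The rank grows exponentially

From now on $p\ge3$. Define derivations on functions of the moments by

$$Xh_\tau=\sum_v(p-\deg v)(h_{\tau+v}+h_{\tau-v}),\qquad \Lambda h_\tau=\lambda(\tau)h_\tau .$$

Equation (1) at temperature $T_i$ is the vector field

$$Y_i=a_i\big(X-(h_1+\theta_i)\Lambda\big). \tag{20}$$

Grade polynomials by $\Lambda$. Adding a vertex changes the grade by $p-2$. Deleting a vertex of degree $k\le p-1$ changes it by $2k-p$. So $X$ is a sum of $p$ homogeneous parts $X_j$, with $[\Lambda,X_j]=jX_j$. By interpolation, each part is a linear combination of commutators of $X$ and $\Lambda$ of length at most $p$. We use three of them:

$$X_+=X_{p-2},\qquad X_-=\frac{X_{2-p}}{p-1},\qquad X_*=\frac{X_{-p}}p=\frac{\partial}{\partial h_1}.$$

The fields $X_\pm$ vanish at $h=0$. On linear parts of polynomials, $X_-$ acts as $D$ and $X_+$ acts as $U$. For the latter, note that deleting a vertex of degree $p-1\ge2$ gives a product of at least two moments.

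Because $X_\pm$ vanish at the origin, any signs $s_1,\dots,s_l$ and any polynomial $f$ satisfy

$$\big([\cdots[[X_*,X_{s_1}],X_{s_2}],\dots,X_{s_l}]\,f\big)(0)=(X_*X_{s_1}\cdots X_{s_l}f)(0). \tag{21}$$

The right side is the coefficient of $\bullet$ after the corresponding word in $U,D$ has acted on the linear part of $f$.

**Proposition 2.** *For either dynamics, at $h=0$, we have $r(C(n+1))\ge2^n$ for all $n\geq0$. The integer $C$ depends only on $p$.*

*Proof.* The idea is to write a binary word along a tree and then read it back, at bounded cost per letter.

*Step 1: writing and reading.* Let $\pi_k$ be the path with $k$ vertices, rooted at one end. Let $\pi_3^+$ be $\pi_3$ with an extra child at the root, which is allowed since $p\ge3$. Put

$$V_0=P(\pi_2\to\pi_3),\qquad V_1=P(\pi_3\to\pi_3^+)\,V_0,$$
$$V_0'=P(\pi_3\to\pi_2),\qquad V_1'=V_0'\,P(\pi_3^+\to\pi_3).$$

Consider the class of trees of size at least $8$ that have exactly one branch $\pi_2$. If $\tau$ is in this class, so are $V_0\tau$ and $V_1\tau$. Every branch $\pi_3$ or $\pi_3^+$ carries a branch $\pi_2$ at its root. Hence $V_0\tau$ has one $\pi_3$ and no $\pi_3^+$, while $V_1\tau$ has one $\pi_3^+$ and no $\pi_3$. It follows that

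$$V_i'V_j\,\tau=\delta_{ij}\,\tau. \tag{22}$$

Let $\tau_0$ be the path with seven vertices, with an eighth attached to its second vertex. It belongs to the class. For $\epsilon\in\{0,1\}^n$ set

$$Q_\epsilon=V_{\epsilon_n}\cdots V_{\epsilon_1}\Pi_{\tau_0}U^7,\qquad Q'_\epsilon=D^7V'_{\epsilon_1}\cdots V'_{\epsilon_n}.$$

Replace each factor by its polynomial from Lemma 3 or Corollary 1, chosen for the size on which it acts in $Q_\epsilon'Q_\epsilon\bullet$. This gives polynomials of degree at most $C(n+1)$.

The coefficient of $\bullet$ in $Q'_{\epsilon'}Q_\epsilon\bullet$ is positive if $\epsilon'=\epsilon$, and zero otherwise. This follows from (22) when the two words contain equally many ones, and by counting vertices when they do not.

Apply $Q_\epsilon(X_+,X_-)$ to $h_1$ to obtain $2^n$ functions. Use (21) to turn the $Q'_{\epsilon'}$ into $2^n$ combinations of commutators. Their pairing at the origin is diagonal and invertible. This proves the bound with $X,\Lambda$ in place of $Y_1,Y_2$.

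*Step 2: the physical vector fields.* We first check that $\theta_1\ne\theta_2$, which is immediate for Langevin dynamics. For Monte Carlo dynamics, let $f_\Delta$ and $F_\Delta$ be the density and distribution function of $\Delta$. By (16),

$$\frac1{2\theta}=\frac{\int_0^\infty f_\Delta(x)e^{-x/T}dx}{\int_0^\infty F_\Delta(x)e^{-x/T}dx}.$$

This is an average of the strictly decreasing function $f_\Delta/F_\Delta$. Raising $T$ tilts the average toward larger $x$, so $\theta$ increases strictly with $T$. By (20), $X$ and $\Lambda$ are therefore combinations of $Y_1,Y_2$ with coefficients smooth in $(h_1,h_2)$.

Next, $Y_1E$ is a function of $(h_1,h_2)$. At $h_1=0$ it equals $-B$ for Langevin dynamics. For Monte Carlo dynamics, Gaussian integration by parts shows that it equals

$$\mathbb E[\Delta w(\Delta)]=-\mathbb E\big[\Delta(1-e^{-\Delta/T_1});\Delta>0\big],\qquad\Delta=\rho\sqrt B\,\zeta.$$

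In both cases its derivative in $h_2$ is negative. So near the origin $h_1$ and $h_2$ are smooth functions of $E$ and $Y_1E$.

By induction, a word of length at most $m$ in $X,\Lambda$, applied to $E$, is locally a smooth function of the $Y_\omega E$ with $|\omega|\le m$. Likewise, a commutator of $X,\Lambda$ of length at most $m$ is a combination, with smooth coefficients, of commutators of $Y_1,Y_2$ of length at most $m$. At the origin, the matrix for $X,\Lambda$ is thus obtained from that for $Y_1,Y_2$ by combining rows and columns. Its rank is at most $r(m)$. ∎

*Proof of Theorem 3.* (a) At constant temperature the moments are analytic in time (Appendix B). So is every minor of the matrix that defines $r(m)$, as a function of the waiting time. Hence the bounds of Proposition 2 hold simultaneously for all waiting times outside a countable set.

Suppose a self-consistent equation were valid after time $t_w$. Running it further at $T_1$ makes it valid after any later waiting time, and we choose one outside the countable set. By (19), the equation and the glass then have the same $r(m)$. This contradicts Lemma 2.

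(b) By Taylor's formula, the two systems have the same coefficients (19) up to order $m$. Hence $q\ge r(\lfloor m/2\rfloor)$, and Proposition 2 gives the lower bound. Small $m$ is covered by decreasing $c$, since $q\ge1$.

For the upper bound, keep the trees of size at most $\max(m,2)$ and set the other moments to zero. There are at most $4^m$ such trees. Each differentiation raises the largest size by at most one, and the discarded moments vanish at $t=0$. So the expansion is unchanged through order $m$. ∎

### E. Minimality of the hierarchy

By (19), the functions $Y_\omega E$ are derivatives of the future energy. Any exact closure must therefore determine them. The next theorem shows that it must then determine all the tree moments.

**Theorem 4.** *Let $p\ge3$ and consider Langevin dynamics with two temperatures $T_1\ne T_2$.*

*(a) Every $h_\tau$ is a polynomial in finitely many of the $Y_\omega E$.*

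*(b) No nonzero polynomial in the $h_\tau$ vanishes along all protocols from the random start.*

*Proof.* (a) Let $\mathcal O$ be the algebra generated by the $Y_\omega E$. It contains $h_1$ and is stable under

$$\Lambda=\frac{Y_1-Y_2}{T_2-T_1},\qquad X=Y_1+(h_1+T_1)\Lambda .$$

Hence it is stable under $X_\pm$. Apply to $h_1$ the polynomial in $X_\pm$ that corresponds to $\Pi_\tau U^{|\tau|-1}$. The result is a positive multiple of $h_\tau$ plus nonlinear terms, all of grade $\lambda(\tau)$. The nonlinear terms contain only trees of smaller grade. Induction gives $h_\tau\in\mathcal O$.

(b) The polynomials that vanish along all protocols form an ideal. It is stable under $Y_1,Y_2$, and hence under $X_\pm$ and $X_*$. If the ideal is nonzero, choose an element $f\neq0$ with the least order of vanishing at the origin. This order is at least one. Choose a variable $h_\tau$ that occurs in the lowest-order part of $f$.

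Apply (21) to the polynomial $D^{|\tau|-1}\Pi_\tau$. This gives a derivation $Z$ that preserves the ideal and equals a positive multiple of $\partial/\partial h_\tau$ at the origin. Then $Zf$ is a nonzero element of the ideal with a smaller order of vanishing, a contradiction. ∎

## V. Conclusions

The one-time equations of the pure spherical $p$-spin model close exactly, by the single rule (1). The Monte Carlo dynamics differs from the Langevin dynamics only through a rate $a$ and a temperature $\theta=\rho^2A/(2a)$. This extends to all $p$ the role of the acceptance rate observed in [1].

The reduction to a differential equation for a generating function is special to $p=2$. Once the trees can branch, the response of the energy to changes of temperature has exponentially many independent components at each order, and no equation of the form (18) has that many.

The obstruction concerns exact descriptions. It does not exclude a simple model that becomes accurate in a long-time scaling limit. We have not treated mixed models or Monte Carlo dynamics at zero temperature, and we have not extracted the long-time energy from (1).

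## Appendix A. The thermodynamic limit

Put $z_0=\sigma(0)$ and $z_i=\int e_i\,dW_N$ for $i\ge1$. These vectors are independent of $J$ and asymptotically orthonormal.

**Lemma 4.** *Let $F$ be a finite set of labels that contains the elements of each of its multisets. There is a random linear isometry $\iota$ from the span of $(e_b)_{b\in F}$ into $\mathbb R^N$ such that, in probability, $\iota e_i-z_i\to0$ for the integers $i\in F$, and*

$$J(\iota e_{b_1},\dots,\iota e_{b_d})-\iota J_\infty(e_{b_1},\dots,e_{b_d})\to0\qquad\text{for }\{b_1,\dots,b_d\}\in F.$$

*Proof.* Order $F$ so that the integers come first and each multiset follows its elements. We construct $f_b=\iota e_b$ in this order. For the integers, apply Gram–Schmidt to the $z_i$. For $b=\{b_1,\dots,b_d\}$, let $\Xi_b$ be the normalized tensor $f_{b_1}\odot\dots\odot f_{b_d}$. Let $f_b$ be the normalized component of $J(\Xi_b)$ orthogonal to the earlier vectors.

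Step $b$ reveals $G$ on the subspace $\Xi_b\odot\mathbb R^N$. Conditionally on the previous steps, $G$ is standard Gaussian on the orthogonal complement of what has been revealed. If $u$ is orthogonal to the earlier vectors, then $\Xi_b\odot u$ lies in this complement and has squared norm $|u|^2/p$. The new component of $J(\Xi_b)$ thus has variance $1/N$ in each of $N-O(1)$ directions, and its norm tends to $1$.

Since $J(\Xi_b)$ lies in the span of the $f_c$, it suffices to compare entries of the two tensors. Consider an entry indexed by a multiset $M$ of $p$ labels from $F$ that contains some $b\in F$ as a submultiset. Take the earliest such $b$ and write $M=b+\{c\}$.

- If $c=b$, then $\langle J(\Xi_b),f_c\rangle\to1$.
- If $c$ comes after $b$, this entry is zero by construction.
- If $c$ comes before $b$, then $\Xi_b\odot f_c$ is orthogonal to everything revealed before step $b$, by the choice of $b$. The entry is conditionally centered Gaussian with variance $O(1/N)$.

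An entry of $J_\infty$ is nonzero only if $M=b'+\{b'\}$ for some $b'$, and its normalized value is then $1$. In that case every other submultiset of size $d$ has $b'$ as an element, and so comes later. Thus $b'=b=c$, which is the first case. ∎

*Proof of Proposition 1.* The time-changed solution $\sigma^\infty$ of (8) satisfies (13) in $\mathcal H$, without the error term. When clocks converge uniformly, the integrals of a fixed continuous path against them converge uniformly. Gronwall's inequality then shows that $\sigma^\infty$ is continuous in the clocks, and hence so are its moments.

Consequently the values of $\sigma^\infty$, of its drift and noise, and of any finite collection of the vectors in (5) lie in one compact set, for all times and all clocks in $\mathcal C$. Choose a finite set $F_0$ of labels whose coordinate projection $\Pi$ moves this set by at most $\varepsilon$. Apply Lemma 4 to a set that contains $F_0$ and all multisets of $d$ of its elements.

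The difference $W_N(u)-\sum_{i\in F_0}\langle W(u),e_i\rangle z_i$ has mean square $|(1-\Pi)W(u)|^2$. Its increments, like those of $W_N$, have fourth moments at most $3|u-u'|^2$. By Kolmogorov's criterion, both processes are equicontinuous in probability, uniformly in $N$. So the difference tends to zero uniformly on bounded intervals, in probability, as $F_0$ increases.

It follows that $\iota\Pi\sigma^\infty$ satisfies the finite-$N$ equation (13) with an error that vanishes when $N\to\infty$ and then $F_0$ increases. This holds simultaneously for all clocks in $\mathcal C$, and therefore also for the random ones.

By (3), the drift is Lipschitz on the unit ball, uniformly in $N$. Gronwall's inequality gives $\sup_t|\sigma(t)-\iota\Pi\sigma^\infty(t)|\to0$ in the same double limit. Induction in (5) extends this to every $\psi_\eta$, and hence to the moments. ∎

## Appendix B. Uniqueness, truncation and analyticity

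Let $h$ and $h'$ be two solutions of (1) that start from zero and are bounded by $K^{|\tau|}$. Put

$$\delta_k(t)=\max_{|\tau|\le k}K^{-|\tau|}|h_\tau-h'_\tau|\le2 .$$

The equation for $h_\tau$ has $O(|\tau|)$ terms, each with a bounded number of factors. In the Monte Carlo case, $B$ is bounded below on a bounded time interval, so the coefficients are Lipschitz in $(h_1,h_2)$. Therefore, for a constant $\kappa$,

$$\delta_k(t)\le\kappa k\int_0^t\delta_{k+1}(s)\,ds .$$

Fix $n$, and set $y(t)=(n+1)e^{-e\kappa t}$ and $\chi_k=2e^{k-y}$. We show that $\delta_k\le\chi_k$ by downward induction from $k=n+1$. The bound is trivial when $k\ge y(t)$. If $k<y(t)$, then on $[0,t]$ we have $\dot\chi_k=e\kappa y\chi_k\ge\kappa k\chi_{k+1}$, and the integral inequality gives the bound. Letting $n\to\infty$ proves uniqueness.

The truncation in Theorem 1 keeps the equations with $|\tau|\le n$. On their right sides, and in the energy, moments of size $n+1$ are replaced by zero. Every other moment is replaced by the nearest point of $[-K^{|\tau|},K^{|\tau|}]$, with $K=p+1$. These replaced values satisfy the integral inequality for $k\le n$. Thus $\delta_1\le\chi_1$, which is the stated error bound.

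Finally, let $T$ be constant. Give $h_\tau$ weight $|\tau|$. Give weight $1+|\beta|$ to $\partial^\beta a/\beta!$ and to $\partial^\beta(a\theta)/\beta!$, the derivatives being taken in $(h_1,h_2)$. On a compact time interval each quantity of weight $k$ is bounded by $C^k$, by analyticity of the coefficients. Its time derivative is a sum of monomials of weight at most $k+C$, with coefficients of total absolute value at most $Ck$. Iterating gives $|h_\tau^{(n)}|\le C_\tau^{\,n+1}n!$. Every moment is therefore analytic on $[0,\infty)$.
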